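# Probabilistic Synchronous Parallel With Heavy-Tailed Stragglers: A Phase Transition at Tail Exponent Three

Claude

*Autonomous unpublished manuscript*

**Abstract**—In Probabilistic Synchronous Parallel (PSP), a worker passes the barrier unless one of $\beta$ randomly sampled workers is more than $s$ iterations behind. The existing analysis takes the distribution of lags as given. We derive this distribution, and the idle time, from the dynamics. Our model has $P$ identical workers with i.i.d. computation times of tail exponent $\alpha>1$, and a blocked worker sleeps briefly and then samples again. We let $s\to\infty$, with any $P\ge s^5$ and any run of between $s^2$ and $e^{\sqrt s}$ iterations. The progress distribution becomes stable for $\alpha<2$, Gaussian for $2\le\alpha<3$, and Gumbel for $\alpha>3$. In each case we find the idle time with its exact constant. For $\alpha>3$, the spread between workers is within a constant factor of the best that any scheduler achieves with the same idle time. For $\alpha<3$, $\alpha\ne2$, it is polynomially worse for every fixed $\beta$. If a worker is blocked only by a quorum of $k$ late samples, the transition moves to $\alpha=2+1/k$. The critical exponent itself is not covered.

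**Index Terms**—Federated learning, barrier control, stragglers, heavy tails, phase transition

## 1 INTRODUCTION

A barrier in distributed learning makes workers idle in order to keep them close together. Bulk Synchronous Parallel (BSP) and Stale Synchronous Parallel (SSP) [3] do so by waiting for the slowest worker. This is expensive on edge networks, where an iteration occasionally takes far longer than usual. If computation times have a tail of order $x^{-\alpha}$, the longest of $P$ computations takes time of order $P^{1/\alpha}$. SSP pays this at least once every $s+1$ iterations.

Probabilistic Synchronous Parallel (PSP) [1], [2] was designed for such networks. Each worker checks a small random sample, so a single straggler has little influence. Zhao et al. [1] observe that small samples tolerate stragglers and still give a narrow progress distribution, and they leave the choice of sample size open. Their convergence bound assumes that lags are drawn from a given distribution. In a running system, however, the lags determine who waits, and the waiting determines the lags.

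We analyse this feedback for identical workers that re-sample when blocked, in the limit of large staleness. Table 1 shows the outcome.

**TABLE 1. Phases of PSP with a fixed sample size, in regime (3), up to constant factors**

| Tail exponent | Idle time $\varepsilon$ | Progress distribution | Spread of PSP | Best possible spread |
|---|---|---|---|---|
| $1<\alpha<2$ | $s^{-(\alpha-1)/2}$ | stable | $\varepsilon^{-\frac{\alpha+1}{\alpha(\alpha-1)}}$ | $\varepsilon^{-\frac1{\alpha-1}}$ |
| $2<\alpha<3$ | $s^{-(\alpha-1)/2}$ | Gaussian | $\varepsilon^{-\frac{\alpha+1}{2(\alpha-1)}}$ | $\varepsilon^{-1}$ |
| $\alpha>3$ | $(\log s)/s$ | Gumbel | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ |

Within this model, our contributions are the following.

- We find the limiting progress distribution and the exact asymptotic idle time on both sides of the transition. Neither depends on $P$.
- We prove these limits for the finite system, without assuming a mean-field approximation or a steady state.
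- We show that finite variance does not make PSP efficient. The threshold is the third moment, and no fixed increase of $\beta$ moves it.
- We show that a quorum of $k$ moves the threshold to $2+1/k$. Thus $\beta=k>1/(\alpha-2)$ samples give an order-optimal barrier for any $\alpha>2$.

Section 2 reviews related work and Section 3 defines the model. Section 4 states the results, which are proved in Sections 5 and 6.

## 2 BACKGROUND AND RELATED WORK

### 2.1 Barrier Control Methods

Wang, Catterall and Mortier [2] introduced PSP and suggested applying a threshold to the sample. The quorum rule is such a threshold. Zhao et al. [1] applied PSP to federated learning and found re-sampling more effective than a fixed sample. Behfar and Mortier [4] consider correlated device failures.

Running times under random computation times have been analysed for synchronous and asynchronous SGD [5], [6] and for Ring AllReduce [7]. Zeng, Tan and Xia [8] relate the scalability of fork-join networks to the tail exponent. These works do not treat a re-sampled barrier.

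### 2.2 Mean-Field Particle Systems

The closest model is due to Greenberg, Malyshev and Popov [9] and Greenberg, Shenker and Stolyar [10]. There, processors with exponential clocks compare their local times with a random sample. Stolyar [11] proved that the stationary distribution concentrates on a travelling wave. That model has neither a staleness parameter nor heavy-tailed delays, and our transition arises from the interaction of the two.

Generalised Gumbel waves appear in Balázs, Rácz and Tóth [12], where an exponential interaction is part of the model. Gumbel mixtures appear in [13]. In our light-tailed phase, the exponential interaction has to be derived.

### 2.3 Heavy Traffic and Heavy Tails

A nearly saturated queue has an exponential waiting time [14]. With heavy-tailed service, this law gives way to a power law far in the tail [15]. The same crossover drives our result, but here the load is itself set by the tail. Our proofs also borrow the sliding method [16], and the idea that independent motion makes the edge of a population exponential [17].

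## 3 PROBABILISTIC SYNCHRONOUS PARALLEL

### 3.1 Sampling Strategy

Fix integers $1\le k\le\beta$, a sleep time $\tau>0$ and a retry limit $R\in\{1,2,\dots,\infty\}$. Each worker runs Algorithm 1. PSP with re-sampling is the case $k=1$, $R=\infty$. Tests take no time.

**Algorithm 1.** Barrier of a worker that has completed iteration $r$.

```
repeat at most R times
    sample β of the P workers uniformly, without replacement
    call a sampled worker late if it has not completed iteration r − s
    if fewer than k are late, leave the loop      (the test passes)
    otherwise sleep for time τ                    (the test fails)
compute iteration r + 1
```

### 3.2 System Progress

The computation times $X_i(r)\ge0$ are i.i.d. copies of a variable $X$ with mean 1. Worker $i$ completes iteration $r$ at time $r+Y_i(r)$ and then waits for time $W_i(r)$. We call $Y_i(r)$ its *offset*, and set $Y_i(r)=0$ for $r\le0$. Then

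$$Y_i(r+1)=Y_i(r)+W_i(r)+X_i(r+1)-1. \tag{1}$$

Write $S_i(r,r')=\sum_{r<j\le r'}(X_i(j)-1)$, and $S_j$ for a generic sum of $j$ such terms.

Let $H_r(y)$ be the fraction of workers with $Y_i(r)>y$. A test made after iteration $r$ at time $r+y$ fails with probability

$$p_r(y)=\psi\big(H_{r-s}(y+s)\big), \tag{2}$$

where $\psi(x)$ is the probability that at least $k$ sampled workers lie in a given set of size $xP$. We have $\psi(x)\le\binom\beta kx^k$. When $x\to0$ and $xP\to\infty$, both $\psi$ and its increments are asymptotic to those of $\binom\beta kx^k$. We realise each test by an independent uniform variable, which causes failure when it is below $p_r(y)$. Given the history $\mathcal F_r$ of the first $r$ iterations, the steps (1) of different workers are independent.

Consider a run of $N$ iterations, and let $n$ be an independent uniform element of $\{0,\dots,N-1\}$. We use three metrics.

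- The *idle time* $\varepsilon_N$ is $N^{-1}\sum_{r<N}W_i(r)$ for a random worker $i$.
- The *spread* is the upper quartile of $|Y_i(n)-Y_j(n)|$ for two distinct random workers.
- The *profile at scale $w$ converges to* a law $\nu$ if, for some random centres $b_n$, the empirical law of $(Y_i(n)-b_n)/w$ converges weakly to $\nu$ in probability.

## 4 ANALYSIS OF PROGRESS

Throughout, $X,\beta,k,\tau,R$ are fixed and

$$s\to\infty,\qquad P\ge s^5,\qquad s^2\le N\le e^{\sqrt s}. \tag{3}$$

"Whp" means with probability tending to one. We omit integer parts. Table 2 lists further notation.

**TABLE 2. Notation**

| Notation | Explanation |
|---|---|
| $\rho$ | $\tau\binom\beta k$ |
| $\bar\alpha$ | $\min(\alpha,2)$ |
| $a(j)$ | $j^{1/\bar\alpha}$, or $\sqrt{j\log j}$ if $\alpha=2$ |
| $\zeta$ | limit in law of $S_j/a(j)$: Gaussian if $\alpha\ge2$, centred $\alpha$-stable otherwise |
| $\langle\cdot\rangle$ | average over the workers |

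**Theorem 1 (Heavy tails).** *Suppose that $\mathbb P(X>x)\sim\lambda x^{-\alpha}$ with $\lambda>0$ and $1<\alpha<2+1/k$. There is a unique decreasing $g:[1,\infty)\to(0,\infty)$ with*

$$g(x)=\int_x^\infty\frac{y^{-\alpha}}{g(1)^k-g(y+1)^k}\,dy. \tag{4}$$

*Put*

$$\varepsilon=\rho^{\frac1{k+1}}\big(\lambda s^{1-\alpha}\big)^{\frac k{k+1}},\qquad \kappa=\frac{k\,g(1)^{k-1}}{g(1)^k-g(2)^k}.$$

*Under (3), $\varepsilon_N/\varepsilon\to g(1)^k$ in probability, and the profile at scale $a(s/\varepsilon)$ converges to the law of $(\bar\alpha\kappa)^{-1/\bar\alpha}\zeta$.*

**Theorem 2 (Light tails).** *Suppose that $\mathbb P(X>x)=O(x^{-\alpha})$ with $\alpha>2+1/k$, and that $\sigma^2=\operatorname{Var}X>0$. Put*

$$\varepsilon=\frac{\sigma^2\log s}{2ks}.$$

*Under (3), $\varepsilon_N/\varepsilon\to1$ in probability, and the profile at scale $\sigma^2/(2\varepsilon)$ converges to the law with density proportional to $\exp(-x-e^{-kx}/k)$. For $k=1$ this is the standard Gumbel law.*

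Informally, there are two ways to fall $s$ iterations behind. Many small delays do this to a fraction of about $e^{-2\varepsilon s/\sigma^2}$ of the workers. One long computation does it to a fraction of about $s^{1-\alpha}/\varepsilon$. The idle time is roughly the $k$th power of the sum, and the second term dominates when $\alpha<2+1/k$. In that phase, the workers who cause failures are so late that they block leaders and ordinary workers almost equally. Most of the idle time then does nothing to reduce the spread.

### 4.1 How Large Must the Sample Be

We compare PSP with arbitrary schedulers, which choose the waits in (1) and may know all computation times in advance.

**Proposition 1.** *Let $\mathbb P(X>x)\sim\lambda x^{-\alpha}$ with $\alpha>1$, $\alpha\neq2$. Let $\varepsilon\to0$ and $N\varepsilon^{\bar\alpha/(\bar\alpha-1)}\to\infty$. Every scheduler with $\varepsilon_N\le\varepsilon$ whp has spread $\Omega(\varepsilon^{-1/(\bar\alpha-1)})$, and some such scheduler attains this order.*

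*Proof.* Let $j=\delta\varepsilon^{-\bar\alpha/(\bar\alpha-1)}$ for a small constant $\delta$, and let $\ell$ be the spread. With probability at least $1/2-o(1)$, two random workers are within $\ell$ of each other at both $n$ and $n+j$. By Markov's inequality, with probability at least $0.9$ neither waits more than $100\varepsilon j$ in between. With probability at least $0.9$, their sums $S(n,n+j)$ differ by at least $c\,a(j)$, where $c$ does not depend on $\delta$. Hence $2\ell\ge c\,a(j)-100\varepsilon j$. This gives the lower bound, since $\varepsilon j=\delta^{1-1/\bar\alpha}a(j)$.

For the upper bound, forbid iteration $r+1$ to start before time $r(1+\varepsilon/2)$. The total wait is at most $\varepsilon N/2+\max_{j\le N}|S_j|$, which is below $\varepsilon N$ whp. The distance from the timetable is stochastically at most $2+\sup_j(S_j-\varepsilon j/2)$. This has the stated order, by the standard bound $\mathbb E\max_{i\le j}|S_i|\le Ca(j)$ applied on dyadic ranges. ∎

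The limit laws in Theorems 1 and 2 are continuous, so the spread has the order of the stated scale. Eliminating $s$ gives the following.

**Corollary 1 (Phase transition).** *Assume (3) and $\mathbb P(X>x)\sim\lambda x^{-\alpha}$ with $\alpha>1$, $\alpha\ne2$. If $\alpha>2+1/k$, the spread of Algorithm 1 is within a constant factor of the best possible for its idle time. If $\alpha<2+1/k$, the spread has order*

$$\varepsilon^{-\frac{k\alpha+1}{k\bar\alpha(\alpha-1)}},$$

*which exceeds the best possible by a positive power of $1/\varepsilon$, for all fixed $\beta,\tau,R$.*

## 5 THE HEAVY-TAILED PHASE

We first bound the number of stragglers uniformly in time. We then show that their distribution has only one possible limit, and compute the force that they exert on the other workers.

### 5.1 Typical Workers

Let $u=s/\varepsilon$, $h=(\varepsilon/\rho)^{1/k}=\lambda us^{-\alpha}$ and $w=a(u)$. Since $1<\alpha<2+1/k$,

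$$h,\quad \frac1{sh},\quad \frac su,\quad \frac u{s^2},\quad \frac ws,\quad \frac{\varepsilon s}w\qquad\text{are all }O(s^{-c})\text{ for some }c>0. \tag{5}$$

The *mass* of a set of workers is its size divided by $hP$. Put $v_r(y)=\tau p_r(y)$, a nonincreasing function of $y$. If the workers with $Y_i(r-s)>y+s$ have bounded mass $M$, then $v_r(y)=\varepsilon(M^k+o(1))$.

Define a reference path by $m_0=0$ and $m_{r+1}=m_r+v_r(m_r)$. The *depth* of a worker is $D_i(r)=(Y_i(r)-m_r)/s$, and $G_r(x)$ is the mass at depth greater than $x$. A *window* is a range of $O(u)$ iterations. A *jump* is a computation time above $s/\log^3s$.

Each count of workers used below is a sum of $O(uP)$ bounded terms, conditionally independent across workers. By the Azuma–Hoeffding inequality and (5), it is within $o(hP)$ of its compensator, except with probability $e^{-s}$. A union bound therefore covers all iterations up to $2N$. Whp the following statements hold throughout this range, for each fixed choice of their parameters.

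**(E1)** Outside a set of mass $o(1)$, a worker's total wait over any range of iterations is at least $(1-o(1))\sum_r v_r(Y_i(r))-o(s)$. It is at most $(1+o(1))\sum_r v_r(Y_i(r))+o(s)$ if all the terms are at most $\sqrt\varepsilon$. No single wait extends more than $o(s)$ into the region where $p_r\le1/2$.

**(E2)** In each window, outside a set of mass $o(1)$, a worker has at most one jump, and apart from it $S_i$ varies by $o(s)$.

**(E3)** In $tu$ iterations, the jumps above $xs$ have mass $tx^{-\alpha}+o(1)$. Of a set of bounded mass specified at the start of a window, only mass $o(1)$ jumps in that window. While $v_r(m_r)=O(\varepsilon)$ and half of the workers have $|D_i|\le1/10$, the jumps in $tu$ iterations that land in a given interval of depths $I\subset[1/2,4]$ have mass at least $c_0t|I|$, where $c_0=c_0(\alpha)>0$.

**(E4)** For each $r$, the workers with $|S_i(r',r)|\ge b\varepsilon(r-r')$ for some $r'\le r-Ku$ have mass at most $C_bK^{1-\alpha}$.

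For (E1), an exponential martingale inequality with tolerance $1/\log s$ gives failure probability $e^{-cs/\log^2s}$ per worker and range. Sum over the ranges and apply Markov's inequality. For (E2), two jumps have probability $O(h^2\log^{6\alpha}s)$, and Bernstein's inequality controls the other steps. (E3) follows from the tail of $X$. For (E4), apply on dyadic ranges the Fuk–Nagaev bound [18]: for fixed $\delta>0$,

$$\mathbb P\Big(\max_{i\le j}|S_i|\ge y\Big)\le Cjy^{-\alpha}\qquad\text{when }y\ge j^{1/\bar\alpha+\delta}.$$

From now on we discard the exceptional sets of (E1) and (E2). As long as $v_r(m_r)=O(\varepsilon)$, monotonicity of $v_r$ gives a fact that we use repeatedly. *Within a window and between jumps, neither $D_i^+$ nor $D_i^-$ grows by more than $o(1)$, and $Y_i$ never falls by more than $o(s)$.*

### 5.2 Bounds on the Stragglers

**Lemma 1.** *Whp, for all $r\le2N$, we have $G_r(1)=O(1)$. Moreover, for fixed $\delta\in(0,1/2]$ and $K\ge2$:*

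1. *If $r\ge u$, then $v_r(m_r-\delta s)-c_\delta\varepsilon\ge v_r(m_r)\ge v_r(m_r+\delta s)+c_\delta\varepsilon$, with $c_\delta>0$.*
2. *The workers with $D_i>\delta$ throughout the last $Ku$ iterations have mass at most $C_\delta K^{1-\alpha}$.*
3. *The workers with $|D_i(r)|>2\delta$ have mass at most $C_\delta$.*

*Proof.* We choose an integer $x_0$ and constants $B_x$ for $x\in\{1,\frac32,\dots,x_0\}$. We show by induction on $r$ that $G_r(x)\le B_x$, and that half of the workers have $|D_i(r)|\le1/10$. Assume this before iteration $r$. In particular, the steps of $m$ are at most $2B_1^k\varepsilon$.

*Step 1: $m$ advances by at least $bs$ in any $u$ iterations, where $b=b(\alpha,k)>0$.* Suppose it advances by less than $s$. By (E3), mass at least $c_0/2$ lands at depths in $(3,4)$ during the first half of the window. This mass stays at depth above $2-o(1)$. So the steps of $m$ are at least $(c_0/3)^k\varepsilon$ during the last third.

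*Step 2: depth $x_0$.* Set $B_{x_0}=(b/4)^{1/k}$. At depths of at least $x_0-1$ we then have $v\le b\varepsilon/3$. Consider a worker with $D_i(r)>x_0$.

Suppose it has been at depth at least $x_0-1$ for the last $x_0u$ iterations, and let $r'$ be the last time it was not. For large $x_0$, Step 1 and (E1) give $S_i(r',r)\ge b\varepsilon(r-r')/3$. By (E4), such workers have mass at most $Cx_0^{1-\alpha}$.

Otherwise it has jumped during the last $x_0u$ iterations. By (E3), those that started this window at depth above 1 contribute mass $o(1)$. The others need a jump above $(x_0-2)s$, and have mass at most $2x_0(x_0-2)^{-\alpha}$. These bounds do not depend on $B_1$, so we can fix $x_0$ to make their sum less than $B_{x_0}$.

*Step 3: from depth $x+\frac12$ to depth $x\ge1$.* Let $B=B_{x+1/2}$. We claim that a worker that stays at depth at least $x-1/4$ for $u$ iterations waits at least $b's$ less than $m$ advances, where $b'>0$ depends only on $B,\alpha,k$.

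Its wait is at most $(B^k+o(1))s$, so the claim holds if $m$ advances by more than $(B^k+2)s$. If not, there is a subwindow of length $u/\lceil10(B^k+2)\rceil$ in which $m$ advances by at most $s/10$. The mass that lands in $(1.2,1.6)$ during its first half stays in $(1.05,1.65)$. This mass is late for $m$ but not for our worker. It creates a gap of order $\varepsilon$ between their values of $v$ during the last third of the subwindow, which proves the claim.

Put $K=\lceil1/b'\rceil$. Suppose that $D_i(r)>x$, with no jump above $s/5$ in the last $Ku$ iterations. Then the worker was at depth at least $x-1/4$ throughout. By the claim, it started at depth above $x+1/2$. So we may take $B_x=B+5^\alpha K+1$.

*Step 4: contraction.* In the last $\delta u/(8B_1^k)$ iterations, $m$ advanced by at most $\delta s/4$. Apply (E3) on this window to the intervals $1\pm(\delta/3,2\delta/3)$. It leaves mass bounded away from zero at depths in each of $(1-\delta,1)$ and $(1,1+\delta)$. This proves part 1.

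Part 2 now follows from (E4) as in Step 2, and so does its analogue for $D_i<-\delta$. Any worker with $|D_i(r)|>2\delta$ that is not counted by these two bounds with $K=2$ has had a jump above $\delta s/2$ in the last $2u$ iterations. This proves part 3. Taking $\delta=1/20$ completes the induction. ∎

### 5.3 The Straggler Distribution

Measure iterations in units of $u$ and offsets in units of $s$. A *fluid solution* is a Lipschitz function $m(t)$ on $\mathbb R$, together with a function $G(t,y)$ defined for $y\ge m(t)+1/2$ and nonincreasing in $y$, with the following properties.

**(F1)** The function $m$ solves

$$y'(t)=G(t,y(t)+1)^k. \tag{6}$$

At a discontinuity of $G(t,\cdot)$, any velocity between the one-sided limits is allowed.

**(F2)** A solution of (6) at depth $y-m\ge1/2$ loses depth at rate at least some $c>0$.

**(F3)** If $z$ is the largest solution of (6) on $(-\infty,t]$ with $z(t)=y$, then

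$$G(t,y)=\int_{-\infty}^t(z(r)-m(r))^{-\alpha}\,dr.$$

**Lemma 2.** *Up to a translation of $y$, there is at most one fluid solution. If it exists, then $m$ is linear with slope $g(1)^k$ and $G(t,m(t)+x)=g(x)$, where $g$ is the unique solution of (4), extended to $x\ge1/2$ by the same formula.*

*Proof.* Let $x=y-m(t)$. By (F2), $z(r)-m(r)\ge x_r:=x+c(t-r)$. Hence $G\le Cx^{1-\alpha}$.

*Step 1: regularity.* Suppose that

$$G(t,y)-G(t,y+\ell)\le A\ell x^{-\alpha}+\eta\qquad(\ell>0) \tag{7}$$

holds at all times and all depths above $x_1+1$. Take $x>x_1$, and let $\ell_r$ be the distance between the backward solutions from $y$ and $y+\ell$. Then $-\ell_r'\le C(A\ell_rx_r^{-\alpha}+\eta)$. Gronwall's inequality gives

$$\ell_r\le e^{CAx^{1-\alpha}}\big(\ell+C\eta(t-r)\big).$$

By (F3),

$$G(t,y)-G(t,y+\ell)\le\alpha\int_{-\infty}^t\ell_rx_r^{-\alpha-1}dr\le C_1e^{C_1Ax^{1-\alpha}}\big(\ell x^{-\alpha}+\eta x^{1-\alpha}\big).$$

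Take $A=eC_1$ and $x_1$ large. Then (7) at depths above $x_1$ implies itself with $\eta/2$ in place of $\eta$. It holds with $\eta=\sup G$, and therefore with $\eta=0$. The same inequality extends (7) down to depth $1/2$ in finitely many steps, with $\eta=0$ and a larger $A$.

Thus $G$ is Lipschitz in $y$, and by (F3) also in $t$. Equation (6) is classical and $m$ is $C^1$. By the Arzelà–Ascoli theorem and dominated convergence, any sequence of recentred time shifts of a fluid solution has a subsequence converging to a fluid solution.

*Step 2: comparison.* We claim that if two fluid solutions satisfy $m\le\tilde m$ on $(-\infty,t_0]$, with equality at $t_0$, then $m=\tilde m$ on $(-\infty,t_0]$.

Let $E(x)$ be the supremum of $(G-\tilde G)^+$ over $t\le t_0$ and $y\ge\tilde m(t)+x$. From such a point, take the backward solutions $z,\tilde z$ of the two systems, and put $\ell_r=(\tilde z(r)-z(r))^+$. Step 1 gives

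$$-\ell_r'\le C\big(\ell_rx_r^{-\alpha}+E(x+1)\big),$$

so $\ell_r\le CE(x+1)(t-r)$. By (F3), $E(x)\le Cx^{1-\alpha}E(x+1)$. As $E$ is finite and nonincreasing, it vanishes for large $x$, and then for all $x\ge1/2$. Hence $G\le\tilde G$ and $\tilde z\le z$.

If $m\ne\tilde m$ somewhere before $t_0$, then (F3) gives $G<\tilde G$ at $(t_0,m(t_0)+1)$. This means $m'(t_0)<\tilde m'(t_0)$, which is impossible when $m$ reaches $\tilde m$ from below.

*Step 3: sliding.* Fix $T>0$. Let $d_+$ and $d_-$ be the supremum and infimum of $m(t+T)-m(t)$. Some limit $m_+$ of time shifts attains $d_+$ at $t=0$. Step 2, applied to $m_+(\cdot+T)$ and $m_++d_+$, shows that $m_+(t+T)=m_+(t)+d_+$ for all $t\le0$. We obtain $m_-$ from $d_-$ in the same way.

If $d_+>d_-$, then $m_+-m_-\to-\infty$ as $t\to-\infty$. The first time this difference reaches a given very negative level contradicts Step 2, after translating $m_-$. So $d_+=d_-$ for every $T$, and $m$ is linear.

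The same argument shows that all fluid solutions have the same slope. The inequality $G\le\tilde G$ in Step 2 shows that $m$ determines $G$. So $G(t,m(t)+x)$ is a function $g(x)$, and changing variables from time to depth in (F3) gives (4). Conversely, every decreasing solution of (4) defines a fluid solution, so $g$ is unique. ∎

Put $r_0=\sqrt{uN}$, so that $u\ll r_0\ll N$.

**Lemma 3.** *A fluid solution exists. Whp, $G_r(x)=g(x)+o(1)$, uniformly in $r_0\le r\le3N/2$ and locally uniformly in $x>1/2$.*

*Proof.* Take any sequence $r_s$ in this range, and any sequence of outcomes on which the preceding estimates hold. Consider the functions

$$\frac{m_{r_s+tu}-m_{r_s}}s\qquad\text{and}\qquad \frac{H_{r_s+tu}(m_{r_s}+ys)}h.$$

The first is asymptotically Lipschitz. The second is bounded at each positive depth, nonincreasing in $y$, and nondecreasing in $t$ up to vanishing errors. Along a subsequence, the first converges locally uniformly to some $m$, and by Helly's theorem the second converges almost everywhere to some $G$.

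The path $m$ solves (6). By (E1) and (E2), so does every limit of a worker's path after a jump. The right side of (6) is nonincreasing in $y$, so solutions never move apart. There is therefore a unique continuous forward flow $\Phi_{r,t}$. Lemma 1(1) gives (F2).

By Lemma 1(2), the workers at a given positive depth at time $t$ have jumped during $[t-K,t]$, apart from mass $O(K^{1-\alpha})$. By Lemma 1(3) and (E3), they jumped from depth $o(1)$, and the times and sizes of their jumps have limiting intensity $dr\,\alpha x^{-\alpha-1}dx$. Letting $K\to\infty$ gives, almost everywhere,

$$G(t,y)=\int_{-\infty}^t\int_0^\infty\mathbf 1\{\Phi_{r,t}(m(r)+x)>y\}\,\alpha x^{-\alpha-1}\,dx\,dr.$$

This is (F3). Lemma 2 identifies the limit. The limit is continuous, so monotonicity makes the convergence locally uniform. ∎

### 5.4 The Restoring Force

The profile lives at scale $w\ll s$, which Lemma 3 does not resolve. We only need the time average of the force at this scale, and we obtain it by balancing the flow of stragglers across depth 1.

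**Lemma 4.** *Fix $x\in\mathbb R$ and $t>0$. Whp, uniformly over windows $J$ of $tu$ iterations that start in $[2r_0,N]$,*

$$\sum_{r\in J}\big(v_r(m_r+xw)-v_r(m_r)\big)=-(\kappa xt+o(1))\,w.$$

*Proof.* Let $\chi$ be a smooth distribution function with $\chi'$ of compact support. Put $y_i=Y_i(r-s)-m_r-s$ and $M_r=\langle\chi(y_i/w)\rangle$. By Lemma 3, $M_r=h(g(1)+o(1))$. Let $\Delta=g(1)^k-g(2)^k$. We compute the mean increment of $M_r$ given $\mathcal F_{r-s}$, splitting the workers with a small fixed $\delta$.

- Workers with $y_i>\delta s$ contribute nothing.
- Workers with $|y_i|\le\delta s$ have mass $O(\delta)$. Each contributes $-\varepsilon(\Delta+o(1))\chi'(y_i/w)/w+O(1/u)$. This follows from Taylor's formula and the bounds $\mathbb E\min(S_1^2/w^2,|S_1|/w)=O(1/u)$ and $\mathbb EW_i^2=O(\varepsilon)$.
- Workers with $y_i<-\delta s$ contribute through jumps. All but a fraction $o(1)$ of them have depth $o(1)$, so their total contribution is $(1+o(1))\lambda s^{-\alpha}=(1+o(1))h/u$.

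Sum over $J$. Both the net change of $M_r$ and the martingale term are $o(h)$. Letting $\delta\to0$ gives

$$\sum_{r\in J}\langle\chi'(y_i/w)\rangle=(1+o(1))\frac{thw}{\varepsilon\Delta}.$$

Approximate the indicator of the interval between $0$ and $x$, from above and below, by multiples of such functions $\chi'$. Finally, multiply by the slope of $\tau\psi$ near $hg(1)$, which is $(1+o(1))k\varepsilon g(1)^{k-1}/h$. ∎

*Proof of Theorem 1.* Lemmas 1 and 3 give $m_N\sim g(1)^k\varepsilon N$ and $Y_1(N)=m_N+o(s)$ whp. Also $S_1(0,N)=o(\varepsilon N)$ whp. This proves the claim about idle time.

Let $V(r)=(Y_1(r)-m_r)/w$. We first show that $V(n)$ is tight. While $V>1$, the wait is dominated by $\tau$ times a geometric variable, with mean wait $v_r(m_r+w)+O(\varepsilon^2)$ and variance $O(\varepsilon)$. Over $u$ iterations, the $O(\varepsilon^2)$ terms and the fluctuations of these waits are $o(w)$, by (5). By Lemma 4, $V$ then has drift at most $-\kappa/2$ per complete block of $u$ iterations after $2r_0$. Over any other range of at most $u$ iterations its drift is at most $o(1)$.

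Go back from $n$ to the last time that $V\le1$. Whp $n\gg r_0$. The maximal noise over the last $2^j$ blocks has mean $O(a(2^ju)/w)=O(2^{j(1-c)})$, whereas the drift over these blocks has order $-2^j$. Summing over $j$ shows that $V(n)^+$ is tight. The same argument applies to $V(n)^-$, using only the first test of each iteration.

Now start at iteration $n-Tu$, where $V$ is also tight, and measure time in units of $u$. The sums $S_1/w$ converge to a Lévy process $\Lambda$ with $\Lambda_1\sim\zeta$. The drift is monotone in $V$, and by Lemma 4 its integral at each fixed level $x$ converges to $-\kappa xt$. On short intervals we can therefore sandwich it between the drifts at two nearby fixed levels. It follows that the paths are tight and that every limit solves

$$dV=-\kappa V\,dt+d\Lambda.$$

Letting $T\to\infty$ shows that $V(n)$ converges in law to $\int_0^\infty e^{-\kappa t}d\Lambda_t$, which has the law of $(\bar\alpha\kappa)^{-1/\bar\alpha}\zeta$.

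Two workers are driven by independent copies of $\Lambda$, so their limits are independent. By exchangeability, the empirical law converges in probability. ∎

## 6 THE LIGHT-TAILED PHASE

Put

$$L=\frac{\log s}k,\qquad\theta=\frac Ls,\qquad\varepsilon=\frac{\sigma^2\theta}2,\qquad u=\frac s\varepsilon,\qquad h=\Big(\frac\varepsilon\rho\Big)^{1/k}=e^{-L+o(L)}.$$

Since $u=o(N)$, shifting $n$ by $O(u)$ changes its law by $o(1)$ in total variation. A statement that holds whp at $n$ thus holds at any fixed number of such shifts.

### 6.1 Removing Long Computations

Fix $\gamma\in(0,1/20)$ with $\alpha(1-\gamma)>2+(1+3\gamma)/k$, and let $X''=X\mathbf 1\{X>s^{1-\gamma}\}$. Define the *debt* of a worker by $B_i(0)=0$ and

$$B_i(r+1)=(B_i(r)-1/s)^++X_i''(r+1).$$

A long computation of length $x$ adds at most $sx+1$ iterations in debt, and $B_i(r)$ increases stochastically with $r$. So the probability of being in debt at some point of a given window is at most

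$$s\,\mathbb EX''+O(u)\,\mathbb P(X''>0)=O(e^{-(1+3\gamma)L}).$$

Debts are independent across workers. By Hoeffding's inequality, whp the fraction in debt never exceeds $d=e^{-(1+2\gamma)L}$ up to iteration $2N$. We modify the process so that all tests pass once this fraction has exceeded $d$. Whp the modification has no effect.

*For the rest of this section, $Y_i$ denotes the offset minus the debt, $H_r$ is the tail of these adjusted offsets, and $S$ is built from the steps $X-X''-1$.* The adjustment does not change the limiting profile. Recursion (1) holds with the truncated steps and an extra term in $[0,1/s]$, which vanishes for a worker without debt. A test at adjusted offset $y$ fails with probability at most $\psi(H_{r-s}(y+s)+d)$. For a worker without debt, before the modification acts, the probability is at least $\psi(H_{r-s}(y+s))$.

The steps are at most $s^{1-\gamma}$. Their mean is $O(s^{-1-c})$ and their variance is $\sigma^2+O(s^{-c})$. So $\log\mathbb Ee^{zS_1}\sim\sigma^2z^2/2$ for $|z|$ of order $\theta$. Exponential tilting and the Berry–Esseen theorem give, locally uniformly in $t,x>0$,

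$$\mathbb P(S_{tu}>xs)\sim\mathbb P\big(\mathcal N(0,\sigma^2tu)>xs\big)=e^{-Lx^2/(4t)+o(L)}. \tag{8}$$

By Hoeffding's inequality on a grid of quantiles, whp for all $r\le r'\le2N$ and all $y$,

$$\Big|\big\langle\mathbf 1\{Y_i(r)+S_i(r,r')>y\}\big\rangle-\big\langle\mathbb P(S_{r'-r}>y-Y_i(r)\mid\mathcal F_r)\big\rangle\Big|\le2s^{-2}. \tag{9}$$

### 6.2 Idle Time

Let $Z_r(z)=\langle e^{zY_i(r)}\rangle$.

**Lemma 5.** *Uniformly in $r$, $\mathbb EZ_r(\theta)\le2e^{(1+o(1))\theta\varepsilon r}$. Consequently $\mathbb EW_1(n+j)\le(1+o(1))\varepsilon$ for $|j|=O(u)$.*

*Proof.* Write $Z_r=Z_r(\theta)$ and $Z_r^*=\max_{j\le r}Z_j$. We first show that $\mathbb EZ^*_r\le C\,\mathbb EZ_r$.

Let $0\le r'-j\le\theta^{-2}$. By Jensen's inequality, $\log(Z_{r'}/Z_j)$ is at least an $\mathcal F_j$-measurable weighted average of the variables $\theta S_i(j,r')$. By Chebyshev's inequality, $\mathbb P(Z_{r'}\ge cZ_j\mid\mathcal F_j)\ge1/2$. Stopping when $Z$ first exceeds a given level shows that its maximum over this block has mean at most $C\,\mathbb EZ_{r'}$. The means $\mathbb EZ_{r'}$ grow at least geometrically from block to block, which gives the claim.

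Fix a small $\eta>0$ and define

$$\phi_r(y)=\int_{-\infty}^y\theta\,(e^{\theta x}-\eta Z_r^*)^+dx,\qquad U_r=\langle\phi_r(Y_i(r))\rangle.$$

Then $\phi_{r+1}\le\phi_r$. The function $e^{\theta y}-\phi_r(y)$ is convex and at most $2(\eta Z_r^*e^{\theta y})^{1/2}$. In particular, $U_r\ge Z_r-2\sqrt\eta Z_r^*$.

A failed test at $y$ increases $\phi_r$ only if $e^{\theta y}\ge\eta Z_r^*/2$, and then by $O(\theta e^{\theta y})$. Since $H_{r-s}(y+s)\le Z_r^*e^{-\theta y-L}$, such a test fails with probability at most $C_\eta s^{-1}(Z_r^*e^{-\theta y}+1)$. Retries form a geometric series. So waiting adds $O_\eta(\theta/s)Z_r^*=o(\theta^2)Z_r^*$ to the mean of $U_r$.

By the convexity above and Jensen's inequality, the computation step and the extra term add at most $(1+o(1))\theta\varepsilon\,\mathbb EZ_{r+1}$. Therefore

$$(1-C\sqrt\eta)\,\mathbb EZ_r\le1+(1+o(1))\,\theta\varepsilon\sum_{j\le r}\mathbb EZ_j.$$

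Apply Gronwall's inequality and let $\eta\to0$. The bound on waits follows from (1) and $\mathbb EY_1(r)\le\theta^{-1}\log\mathbb EZ_r$, taken at $r=N+O(u)$. ∎

Write $Y=Y_1$ and $m_r=Y(n)+\varepsilon(r-n)$. Let $q_r(a)$ be the $\lceil Pe^{-aL}\rceil$th largest offset at iteration $r$. Waiting only increases offsets. So (8) and (9) give, whp, for fixed $0<a<a'<2$ and $t>0$,

$$q_{r+tu}(a')\ge q_r(a)+2\sqrt{t(a'-a)}\,s-o(s). \tag{10}$$

Likewise, $q_{r'}(a')\ge q_r(a)-o(s)$ for all $r\le r'$ in a window.

**Lemma 6.** *We have $\varepsilon_N/\varepsilon\to1$ in probability. For fixed $a\in(0,1)$ and $K$, whp*

$$\max_{|r-n|\le Ku}|q_r(a)-m_r-as|=o(s). \tag{11}$$

*Proof.* For fixed $a\in(0,1)$, whp

$$q_n(a)-s-o(s)\le Y(n)\le q_n(a). \tag{12}$$

The upper bound follows from exchangeability. For the lower bound, a worker without debt and with $Y(n+s)<q_n(a)-s$ fails its test with probability at least $cs^{-a}\gg\varepsilon$. By Lemma 5, this situation has probability $o(1)$. Also $Y(n+s)-Y(n)=o(s)$ whp.

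Let $sA(t)$ be the wait of worker 1 during $[n,n+tu)$. Then $Y(n+tu)-Y(n)=sA(t)+o(s)$ whp, and $\mathbb EA(t)\le t+o(1)$. Combining (10) and (12), with $a\to0$ and $a'\to1$, gives $A(t)\ge2\sqrt t-1-o(1)$ whp.

As $A\ge0$, it follows that $A(1)\to1$ in $L^1$. Averaging over $n$ gives $\varepsilon_N\ge(1-o(1))\varepsilon$ whp. Together with Lemma 5, this proves the first claim.

More generally, $\mathbb E|A(t)-t|\le2(\sqrt t-1)^2+o(1)$. For an integer $J$, split $[0,t+J]$ into $J$ equal pieces and $[t,t+J]$ into $J$ unit pieces. This gives

$$\mathbb E|A(t)-t|\le2J\big(\sqrt{1+t/J}-1\big)^2+o(1)\le\frac{t^2}{2J}+o(1).$$

So $A(t)\to t$ in $L^1$ for every $t$.

Now apply (10) from iteration $n-au$ and a level near 0 to iteration $n$ and level $a$. With (12), this gives $q_n(a)\ge Y(n)+as-o(s)$. Apply it also from iteration $n$ and level $a$ to iteration $n+(1-a)u$ and a level near 1. This gives

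$$q_n(a)+2(1-a)s\le Y(n)+(1-a)s+s+o(s),$$

which is the matching upper bound. Uniformity in $r$ follows from a finite grid of times and the inequality after (10). ∎

### 6.3 The Far Tail

We must exclude a small group of very late workers, such as the one that governs the heavy-tailed phase.

**Lemma 7.** *Estimate (11) holds for every $a\in(0,3/2)$.*

*Proof.* The proofs of the lower bound and of uniformity are unchanged. Fix $\delta\in(0,\gamma)$, let $z=(1-\delta)\theta$, and write

$$Z_r=Z_r(z),\qquad Q_r=\frac{(z^{-1}\log Z_r-Y(r))^+}s.$$

It suffices to show that $Q_n\to0$ in probability. Markov's inequality then gives $q_n(a)\le Y(n)+as/(1-\delta)+o(s)$, and $\delta$ is arbitrary.

*Step 1: a bound valid at all times.* Let $\omega_{i,r}=\mathbb E[W_i(r)\mid\mathcal F_r]$ and $\omega_r=\langle\omega_{i,r}\rangle$. For every nondecreasing $f\ge0$,

$$\langle\omega_{i,r}f(Y_i(r))\rangle\le5\,\omega_r\langle f(Y_i(r))\rangle. \tag{13}$$

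Indeed, workers at or below the median have $f\le2\langle f\rangle$. Workers above it have $\omega_{i,r}\le3\omega_r$, because a third of all workers are free of debt and not above the median.

Let $\ell_r$ be the $\lceil P/(3\beta)\rceil$th largest offset. Then $e^{z\ell_r}\le3\beta Z_r$. Since $H_{r-s}(y+s)\le H_r(y)$, tests above $\ell_r$ fail with probability at most $1/2$. So waiting increases $e^{zY_i}$ by at most $Cz\,\omega_{i,r}e^{z\max(Y_i,\ell_r)}$ in conditional mean. By (13),

$$\mathbb E[Z_{r+1}\mid\mathcal F_r]\le e^{(1-\delta+o(1))z\varepsilon}(1+Cz\omega_r)Z_r. \tag{14}$$

Let $\Omega=s^{-1}\sum_{n\le r<n+u}\omega_r$. This is the compensator of the average $\bar A$ of $A(1)$ over all workers, so $\mathbb E(\Omega-K)^+\le\mathbb E[\bar A;\Omega>K]$ for every $K$. As $\bar A\to1$ in $L^1$, $\Omega$ is uniformly integrable. The supermartingale given by (14) then shows that $(Q_{n+u}-Q_n)^+$ is uniformly integrable.

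*Step 2: a better bound at typical times.* Let $y^*=q_{r-s}(1+\delta)-s$. Workers at or above $y^*$ have $\omega_{i,r}=O(s^{-1-\delta})$. For the others, apply (13) to $f(y)=e^{z\max(\min(y,y^*),\ell_r)}$.

Whp the following hold for all $r\in[n,n+u]$. By Lemma 6,

$$\langle f\rangle\le e^{zm_r+o(L)}+e^{-L+o(L)}e^{zy^*}.$$

By the inequality after (10), $e^{zy^*}\le e^{3\delta L}Z_r$. So the term $Cz\omega_rZ_r$ in (14) can be replaced by

$$Cz\omega_r\big(e^{zm_r+o(L)}+e^{-L/2}Z_r\big).$$

Stop when this bound fails or when the sum of the $\omega_r$ exceeds $Ls$. Iterating and applying Markov's inequality gives, whp,

$$Z_{n+u}\le e^{o(L)}\big(e^{z(1-\delta)s}Z_n+e^{z(Y(n)+s)}\big).$$

Since $Y(n+u)=Y(n)+s+o(s)$, we get $Q_{n+u}\le(Q_n-\delta)^++o(1)$ whp.

*Step 3: conclusion.* Steps 1 and 2 give

$$\mathbb E(Q_{n+u}-Q_n)\le-\mathbb E\min(Q_n,\delta)+o(1).$$

The left side telescopes over the uniform index $n$. It is at least $-(u/N)\max_{r\le u}\mathbb EQ_r$, which is $-o(1)$ by Lemma 5. Hence $Q_n\to0$ in probability. ∎

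### 6.4 The Exponential Barrier

Let $y_r$ be the $\lceil Ph\rceil$th largest offset. By Lemma 7, whp $y_r=m_r+s+o(s)$ throughout any window around $n$.

**Lemma 8.** *Fix $K$. Whp, uniformly for $|r-n|\le u/100$, $|j|\le K\theta^{-2}$ and $|x|\le K$,*

$$H_{r+j}(y_r+x/\theta)=h\,\big(e^{-x+\theta\varepsilon j}+o(1)\big).$$

*Proof.* Work on the window from $n_0=n-u/50$ to $n+u/100+K\theta^{-2}$. By Lemma 7, tests above $\ell=Y(n)+s/8$ fail with probability at most $Cs^{-1-2\gamma}$ throughout it.

Discard a worker if, during this window, it is ever in debt, or $|S_i(n_0,\cdot)|$ exceeds $0.4s$, or it fails more than $s^{1-\gamma}$ tests whose failure probability is at most $Cs^{-1-2\gamma}$. Each event has probability $o(h)$. For the second, Doob's exponential inequality gives $e^{-4L/3+o(L)}$. So whp we discard a fraction $o(h)$.

Let $y=m_r+s+o(s)$, so that $y-\ell>0.86s$. A remaining worker with $Y_i(r)>y$ has not been below $\ell$ since $n_0$, because it could have gained only $0.8s+o(s)$ after its last visit. It has therefore waited at most $\tau s^{1-\gamma}=o(1/\theta)$. By (9),

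$$\Gamma_r(y)-o(h)\le H_r(y)\le\Gamma_r(y-o(1/\theta))+o(h),$$

where $\Gamma_r(y)=\langle\mathbb P(S_{r-n_0}>y-Y_i(n_0)\mid\mathcal F_{n_0})\rangle$.

Put $t=(r-n_0)/u$. By Lemma 7 and (8), workers with $Y_i(n_0)$ near $m_{n_0}+as$ contribute at most

$$\exp\Big(-L\Big[a+\frac{(1+t-a)^2}{4t}\Big]+o(L)\Big),\qquad0\le a\le1+t.$$

Workers outside this range are covered by the bounds at its endpoints. The bracket has its unique minimum, equal to 1, at $a=1-t$. So up to $o(h)$, only workers with $y-Y_i(n_0)=(2t+o(1))s$ contribute.

For these workers, the Gaussian estimate (8) shows that replacing $(r,y)$ by $(r+j,y+x/\theta)$ multiplies the probability by $e^{-x+\theta\varepsilon j}+o(1)$. The definition of $y_r$ then gives $\Gamma_r(y_r)\sim h$, and the lemma follows. ∎

*Proof of Theorem 2.* Lemma 6 gives the idle time. Let $b_r=y_r-s$. By Lemma 8, $b_{r+j}-b_r=\varepsilon j+o(1/\theta)$ for $j=O(\theta^{-2})$. Since $\theta\varepsilon s\to0$ and $d=o(h)$, a worker without debt at offset $b_r+x/\theta$ has mean wait

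$$\varepsilon\,(e^{-kx}+o(1)), \tag{15}$$

locally uniformly in $x$.

We show that $V=\theta(Y(n)-b_n)$ is tight. Lemma 5, (15) and monotonicity give $\mathbb P(V<-K)\le e^{-kK}+o(1)$.

For the other tail, chaining the increments of $b$ gives $b_n-b_r\ge\frac34\varepsilon(n-r)-1/\theta$ for $n-u/100\le r\le n$. Above $b_r+2/\theta$, the waits are dominated by i.i.d. multiples of geometric variables, with mean $\varepsilon/4$. The worker starts this window within $o(s)$ of $b$, so whp it visits the region below $b_r+2/\theta$. Counting from its last visit, $V$ is at most $3+o(1)$ plus $\theta$ times the maximum of a random walk with bounded variance and drift $-(1/2+o(1))\varepsilon$. That maximum is of order $1/\varepsilon$ in probability, so $V$ is tight.

Now follow $\theta(Y_i(n+j)-b_n-\varepsilon j)$ for $i=1,2$, in the time $t=\theta\varepsilon j$. On compact sets, the drifts converge to $e^{-kV}-1$ by (15). The variances converge to 2 per unit time, the covariance is zero, and the Lindeberg condition holds. The diffusion approximation theorem [19, Ch. 7, Thm. 4.1] shows that subsequential limits solve

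$$dV_i=(e^{-kV_i}-1)\,dt+\sqrt2\,d\mathcal B_i,$$

with independent Brownian motions $\mathcal B_1,\mathcal B_2$.

This diffusion does not explode. It is ergodic, with invariant density proportional to $\exp(-x-e^{-kx}/k)$. By the approximate shift invariance of $n$, the limiting pair has the same law at all times. That law is therefore the product of two invariant laws. Exchangeability gives convergence of the empirical law. ∎

## 7 CONCLUSION

For identical workers and large staleness, we have derived the idle time and progress distribution of PSP with re-sampling. At every tail exponent covered by Theorems 1 and 2, sampling makes both independent of the system size in regime (3). Whether the idle time is well spent depends on the tail exponent and on the quorum $k$. The sample size alone affects at most constant factors, so additional samples are best used to raise the quorum.

The results concern progress and do not by themselves give a convergence rate for SGD. They also leave open the critical case $\alpha=2+1/k$, workers with permanently different speeds, and barriers that keep their sample while waiting. We have not tried to optimise the condition $P\ge s^5$.

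## REFERENCES

[1] J. Zhao, R. Han, Y. Yang, B. Catterall, C. H. Liu, L. Y. Chen, R. Mortier, J. Crowcroft, and L. Wang, "Federated learning with heterogeneity-aware probabilistic synchronous parallel on edge," *IEEE Trans. Services Comput.*, vol. 15, no. 2, pp. 614–626, 2022.

[2] L. Wang, B. Catterall, and R. Mortier, "Probabilistic synchronous parallel," 2017, *arXiv:1709.07772*.

[3] Q. Ho et al., "More effective distributed ML via a stale synchronous parallel parameter server," in *Proc. Neural Inf. Process. Syst.*, 2013.

[4] S. Behfar and R. Mortier, "Robust synchronisation for federated learning in the face of correlated device failure," 2026, *arXiv:2604.16090*.

[5] S. Dutta, J. Wang, and G. Joshi, "Slow and stale gradients can win the race," 2020, *arXiv:2003.10579*.

[6] G. Begunov and A. Tyurin, "Do we need asynchronous SGD? On the near-optimality of synchronous methods," 2026, *arXiv:2602.03802*.

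[7] F. Fazel, A. Burchard, and J. Liebeherr, "Performance analysis of distributed training with Ring AllReduce," 2026, *arXiv:2611.39177*.

[8] Y. Zeng, J. Tan, and C. H. Xia, "Fork and join queueing networks with heavy tails: Scaling dimension and throughput limit," in *Proc. ACM SIGMETRICS*, 2018.

[9] A. Greenberg, V. Malyshev, and S. Popov, "Stochastic model of massively parallel computation," *Markov Process. Related Fields*, vol. 1, 1995.

[10] A. Greenberg, S. Shenker, and A. Stolyar, "Asynchronous updates in large parallel systems," in *Proc. ACM SIGMETRICS*, 1996.

[11] A. Stolyar, "A particle system with mean-field interaction: Large-scale limit of stationary distributions," 2022, *arXiv:2206.01827*.

[12] M. Balázs, M. Z. Rácz, and B. Tóth, "Modeling flocks and prices: Jumping particles with an attractive interaction," 2011, *arXiv:1107.3289*.

[13] M. Jonckheere and S. Shneer, "A distributional equation approach to front propagation," 2026, *arXiv:2604.16956*.

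[14] J. F. C. Kingman, "The single server queue in heavy traffic," *Proc. Cambridge Philos. Soc.*, vol. 57, 1961.

[15] M. Olvera-Cravioto, J. Blanchet, and P. Glynn, "On the transition from heavy traffic to heavy tails for the M/G/1 queue: The regularly varying case," *Ann. Appl. Probab.*, vol. 21, 2011.

[16] H. Berestycki and L. Nirenberg, "On the method of moving planes and the sliding method," *Bol. Soc. Brasil. Mat.*, vol. 22, 1991.

[17] A. Ruzmaikina and M. Aizenman, "Characterization of invariant measures at the leading edge for competing particle systems," *Ann. Probab.*, vol. 33, 2005.

[18] S. V. Nagaev, "Large deviations of sums of independent random variables," *Ann. Probab.*, vol. 7, 1979.

[19] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*. Wiley, 1986.
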